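# Shared kernel Bayesian screening with a shuffled null

Claude

*Autonomous unpublished manuscript*

**Summary.** Shared kernel screening tests many variables for a difference between two groups, using mixtures of common kernels and a common probability of no difference. We ask whether this hierarchical posterior limits false discoveries when the data do not come from the prior. It need not: with the kernels and sample size fixed and the number of variables growing, it can declare every variable different when none is. We repair it by multiplying the null probability of each table of kernel memberships by one explicit factor. A variable is reported when revealing its group labels cuts the posterior probability of its null hypothesis to at most a fraction $t$ of its previous value. Suppose that each null variable is exchangeable over subjects given the other variables, and that the common probability has a nondecreasing prior density. Then the expected number of false reports is at most $t(1+M_1)/(1-t)^2$, where $M_1$ is the number of non-null variables. This holds for all sample sizes and any prior on the kernels, with no other distributional assumption, and the constant cannot be lowered. For a fixed Dirichlet parameter and comparable group sizes, the factor stays bounded as the sample grows if and only if the total concentration exceeds one.

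*Keywords:* Bayes factor; E-value; Exchangeability; Misspecification; Multiplicity adjustment; Permutation.

## 1. Introduction

### 1.1. Motivation

A methylation study may compare two groups of a few hundred subjects at tens of thousands of sites. Lock & Dunson (2015) model every site in each group as a mixture of the same $K$ kernels, with Dirichlet weights. They learn the probability $P_0$ that a site shows no difference from all the sites together, and this supplies their adjustment for multiplicity. Their theory allows the mixture to be misspecified, but treats one variable as the sample size $N$ grows. They assess type I error across variables empirically, by permuting the group labels at each site.

This leaves a question about the screen as a whole. Can a misspecified null model, repeated over many variables, corrupt the estimate of $P_0$ and so undo the adjustment? We show that it can, even when the kernels are exactly right.

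The remedy is to move the permutation into the model. Under the null hypothesis we generate a variable as under the alternative and then shuffle the subjects. This changes one factor in the formula for the posterior probability given the kernel memberships.

Our main result, Theorem 1, is a finite-sample bound for the resulting posterior. Let $V(t)$ count the null variables whose posterior null probability falls to a fraction $t$ or less of its previous value when their group labels are revealed. If each null variable is exchangeable given the others and $P_0$ has a uniform prior, then

$$E_*V(t)\le \frac{t}{(1-t)^2}\,(1+M_1).$$

Here $E_*$ is expectation under the true distribution, and the $M_1$ non-null variables are arbitrary. The kernels, their number and the Dirichlet parameter may all be learned from the same labelled data.

We also determine the size of the correction. It has a phase transition at total Dirichlet concentration one and is at most polynomial in $N$. For any prior on distributions whose support is not convex, the corresponding correction can be exponentially large.

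### 1.2. Related work

Scott & Berger (2006, 2010) explain how a prior on $P_0$ adjusts for multiplicity. Frequentist analyses of such adjustments have mostly been asymptotic and Gaussian. Castillo & Roquain (2020) bound the false discovery rate of empirical Bayes spike and slab rules for sparse normal means and a fixed slab. Chang & Berger (2016) study false positives among mutually exclusive hypotheses. Wen (2013) allows a misspecified alternative and replaces $P_0$ by a conservative estimate, assuming a correct null model and many tests.

Finite-sample control is available if Bayesian statistics are passed to a frequentist procedure, such as the e-BH procedure of Wang & Ramdas (2022); see Ahn et al. (2022). Our bound concerns the hierarchical posterior itself at a fixed threshold, with a nonparametric null and arbitrary shared parameters. We know of no earlier bound of this kind. It limits the expected number of false reports, not the false discovery rate.

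Normalizing a likelihood by its average over permutations goes back to Lehmann & Stein (1949). The ratio is an e-value, a nonnegative statistic with null expectation at most one. Conditional Bayes factors appear in Holmes et al. (2015) for Pólya trees and in Wang et al. (2026) for $2\times2$ tables. Giuffrida et al. (2025) obtain e-values for fully observed tables by giving the null sufficient statistic the distribution that it has under the alternative. Proposition 1 is their construction applied to latent memberships.

The proof of Theorem 1 uses the harmonic mean identity for leave-one-out predictive densities (Gelfand & Dey, 1994). Its key inequality is a Bayesian counterpart of the gradient condition for mixture likelihoods (Lindsay, 1983), and resembles the binomial calculation of Storey et al. (2004).

## 2. Model

### 2.1. Two-group screening

We observe real vectors $X_m=(x_{m1},\dots,x_{mN})$ for $m=1,\dots,M$. The first $N_0\ge1$ subjects form group 0 and the other $N_1\ge1$ form group 1. Let $\theta=(K,\alpha,f_1,\dots,f_K)$ collect the Dirichlet parameter and the kernel densities. Put $a=\sum_k\alpha_k$ and $f_\Pi=\sum_k\pi_kf_k$. A sample $y$ with a single weight vector has marginal density

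$$q(y)=\int\prod_i f_\Pi(y_i)\,\mathrm{Dir}(d\Pi\mid\alpha).$$

In the *original model*, that of Lock & Dunson, $X_m$ has density $g_0(x)=q(x)$ under $H_{0m}$ and $g_1(x)=q(x^{(0)})q(x^{(1)})$ under $H_{1m}$. Here $x^{(0)}$ and $x^{(1)}$ are the two subsamples. Let $z_m$ be the indicator of $H_{0m}$. Given $(\theta,P_0)$, the pairs $(z_m,X_m)$ are independent and $\operatorname{pr}(z_m=1)=P_0$.

We give $P_0$ a prior density $\nu$ and, independently, give $\theta$ a proper prior $\mu$. The prior $\mu$ may depend on the $M$ unordered samples. In particular it may be a point mass at an estimate that ignores the group labels. We assume throughout that the marginal likelihood is almost surely positive and finite.

### 2.2. The shuffled null

The *shuffled model* replaces $g_0$ by

$$\bar g(x)=\frac1{N!}\sum_\sigma g_1(x_{\sigma(1)},\dots,x_{\sigma(N)}),$$

where the sum is over all permutations. Write $B=g_1/g_0$ and $\bar B=g_1/\bar g$ for the two Bayes factors, and $B_m$ and $\bar B_m$ for their values at $X_m$.

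No permutations need to be enumerated. Let $(c)_i=c(c+1)\cdots(c+i-1)$ and $\gamma_c(i)=(c)_i/i!$. Under $q$, the kernel counts $n=(n_1,\dots,n_K)$ of $N$ subjects have the distribution $Q_N(n)=\prod_k\gamma_{\alpha_k}(n_k)/\gamma_a(N)$. Define

$$\rho(n)=\frac{\sum_jQ_{N_0}(j)\,Q_{N_1}(n-j)}{Q_N(n)},\qquad \rho_{\max}=\max_n\rho(n),\tag{1}$$

where $j$ ranges over the integer vectors with $0\le j\le n$ and $\sum_kj_k=N_0$.

**Proposition 1.** *Shuffling multiplies the null probability of each sequence of kernel memberships with counts $n$ by $\rho(n)$. Consequently the average of $B$ over the permutations of $x$ is*

$$\bar g(x)/g_0(x)=E\{\rho(n)\mid x\}\le\rho_{\max},$$

*where the expectation is taken under the original null model. If the kernels have disjoint supports, the bound is attained.*

Let $\beta$ be the multivariate beta function, and let $n^{(0)}$ and $n^{(1)}$ be the counts in the two groups. Given the memberships, $\theta$ and $P_0$, the posterior odds of $H_{0m}$ become

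$$\rho(n)\times\frac{P_0}{1-P_0}\,\frac{\beta(\alpha)\,\beta(n+\alpha)}{\beta(n^{(0)}+\alpha)\,\beta(n^{(1)}+\alpha)}.$$

Without the first factor, this is equation (2) of Lock & Dunson. The sum in (1) is proportional to one coefficient in a product of $K$ univariate polynomials of total degree $N$, so it is easy to compute.

## 3. Error control

### 3.1. False reports

From now on the data need not follow either model. Call variable $m$ *null* if, under the true distribution, $x_{m1},\dots,x_{mN}$ are exchangeable conditionally on all the other variables. This holds if they are a random sample from any distribution, independent of the other variables. Let $\mathcal N$ be the set of null variables and let $M_1=M-|\mathcal N|$.

In either model, define

$$D_m=E(z_m/P_0\mid X),\qquad V(t)=\#\{m\in\mathcal N:D_m\le t\}.$$

All the $D_m$ are means under one posterior distribution. We have $D_m\ge\operatorname{pr}(H_{0m}\mid X)$, and the two are close when $P_0$ is known to be near one. Let $X_{(m)}$ denote the data with $X_m$ replaced by its unordered values.

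**Lemma 1.** *In the shuffled model, $D_m=\operatorname{pr}(H_{0m}\mid X)/\operatorname{pr}(H_{0m}\mid X_{(m)})$.*

**Theorem 1.** *Use the shuffled model with any prior $\mu$ as in §2.1 and any nondecreasing density $\nu$ on $[0,1]$. For all $M$, $N_0$ and $N_1$, and every true distribution,*

$$E_*\sum_{m\in\mathcal N}\frac{(1-D_m)^2}{D_m}\;\le\;1+E_*\sum_{m\notin\mathcal N}\operatorname{pr}(H_{1m}\mid X)\;\le\;1+M_1.\tag{2}$$

*In particular, $E_*V(t)\le t(1+M_1)/(1-t)^2$ for $0<t<1$.*

The condition on $\nu$ includes the uniform prior, which is Lock & Dunson's default. The number of null variables does not enter the bound. Nor does the complexity of $\mu$, although the labels of each variable help to choose the kernels with which it is tested.

**Corollary 1.** *Under the conditions of Theorem 1, the following hold for $0<t<1$.*

*(a) If every variable is null, the probability that some $D_m\le t$ is at most $t/(1-t)^2$.*

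*(b) If $\nu$ is uniform on $[c,1]$ with $0<c<1$, the expected number of null variables with $\operatorname{pr}(H_{0m}\mid X)\le ct$ is at most $t(1+M_1)/(1-t)^2$.*

Some restriction is needed in (b). Suppose that $\nu$ is uniform on $[0,1]$, that the non-null variables have overwhelming Bayes factors, and that all the null variables have $\bar B_m=1$. Each null variable then has posterior null probability close to $1/(M_1+2)$, however many there are. Their labels carry no evidence, and $D_m=1$ records this.

**Theorem 2.** *Let $0<t<1$ and $c<t/(1-t)^2$. There are sample sizes, a fixed $\theta$ with $K=2$, and independent variables for which the shuffled model with uniform $\nu$ gives $E_*V(t)>c(1+M_1)$.*

### 3.2. Power

The threshold on the Bayes factor falls as the number of strong signals rises.

**Proposition 2.** *Use the shuffled model with $\theta$ fixed and $\nu$ uniform, and let $0<t<1$. If $R$ variables have $\bar B_m\ge(M+1)/(tR)$, then each of them has $D_m\le t$.*

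The e-BH procedure at level $t'$ rejects the $R$ largest e-values, for the largest $R$ such that all of them are at least $M/(t'R)$. The screen therefore reports every variable that e-BH rejects when applied to the $\bar B_m$ at level $tM/(M+1)$. By Proposition 1, $\bar B_m\ge B_m/\rho_{\max}$, so shuffling costs at most a factor $\rho_{\max}$ in evidence.

## 4. Inconsistency without the shuffle

No bound like Theorem 1 holds for the original model. In the next result every variable is null, the sample size is fixed, and conclusions hold almost surely as $M\to\infty$. Put $B^\star=(a)_N/\{(a)_{N_0}(a)_{N_1}\}$, which grows exponentially in $N$ for comparable group sizes.

**Theorem 3.** *Use the original model with $K\ge2$ fixed kernels and uniform $\nu$.*

*(a) Fix any $\alpha$, $N_0$ and $N_1$, and any kernels that are not all equal. There is a weight vector $\Pi$ such that, if all observations are independent with density $f_\Pi$, then $\limsup E(P_0\mid X)<1$.*

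*(b) Fix any $\alpha$, $N_0$, $N_1$ and $\eta>0$. There are linearly independent kernels such that, if all observations are independent with density $f_{\alpha/a}$, then eventually*

$$\max_{m\le M}\operatorname{pr}(H_{0m}\mid X)\le\eta.$$

*Moreover $\liminf V(t)/M>0$ for every $t\ge2/B^\star$.*

*(c) Let $\alpha$ be estimated by maximizing $\prod_mg_0(X_m)$. Fix $\eta,t\in(0,1)$ and let $N_0=N_1$ be sufficiently large. There are kernels and independent null variables for which $\limsup E(P_0\mid X)\le\eta$ and $\liminf V(t)/M>0$.*

Under $g_0$ the two groups share a random weight vector, so the model expects their samples to be correlated across variables. When the true weights vary less than the prior predicts, that correlation is missing, and the model takes its absence as evidence for $H_{1m}$. A single variable gives little evidence, but the evidence accumulates in $P_0$. In (c), a few variables concentrated on one kernel keep the estimate of $\alpha$ from adapting.

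## 5. Asymptotic forms

We now find the size of the correction.

**Theorem 4.** *Fix $K\ge2$, $\alpha$ and $\lambda>0$, and suppose that $\min(N_0,N_1)\ge\lambda N$. As $N\to\infty$,*

$$\rho_{\max}\asymp\begin{cases}1,&a>1,\\ \log N,&a=1,\\ N^{1-a},&a<1.\end{cases}$$

*If every $\alpha_k\ge1$, then $\rho_{\max}\le\{N/\max(N_0,N_1)\}^{a-1}$ for all $N_0$ and $N_1$.*

By Proposition 1, $\rho_{\max}$ is the largest expectation of the original Bayes factor over all kernels and all exchangeable data. Thus that Bayes factor is a distribution-free e-value, up to a constant independent of $N$, exactly when $a>1$. The individual $\alpha_k$ may be small.

Given the kernels, the distributions available to the two groups form a convex set. Without convexity the correction is far larger.

**Proposition 3.** *Define $q$, $g_0$, $g_1$ and $\bar g$ from an arbitrary prior on densities on the real line. Suppose that its support in the weak topology is not convex, and that $N_0/N\to\lambda\in(0,1)$. Then $\sup_x\bar g(x)/g_0(x)\ge e^{cN}$ for some $c>0$ and all large $N$.*

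This applies, for example, to the usual Bayesian comparison of two normal samples. In such models the shuffled null can differ drastically from the original one.

## 6. Relevance to methylation data

The breast cancer study of Lock & Dunson has $N_0=112$, $N_1=485$ and $K=9$. With a uniform Dirichlet prior, Theorem 4 gives $\rho_{\max}\le(597/485)^8<5.3$, whatever the kernels. Theorem 3 concerns a limit in $M$ and does not show that their findings were affected.

The main restriction in practice is the definition of a null variable. Their model treats sites as conditionally independent, but neighbouring sites measured on the same subjects may be correlated. A site with no group difference need not then be exchangeable given the others. If the sites can be divided into $d$ sets of mutually independent variables, screening each set separately gives the bound on $E_*V(t)$ with $d+M_1$ in place of $1+M_1$. We prove nothing under general dependence.

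## Appendix. Proofs

We write $p=1-P_0$. Several proofs use the *erasure kernels*

$$f_k=(1-\epsilon)h_0+\epsilon h_k\quad(k=1,\dots,K),$$

where $h_0,\dots,h_K$ are densities with disjoint supports. An observation in the support of $h_k$, $k\ge1$, reveals the membership $k$. Up to factors that cancel from $B$ and $\bar B$, the density $q(y)$ then equals $\prod_k(\alpha_k)_{n_k}/(a)_{n_1+\dots+n_K}$, where $n$ counts the revealed memberships in $y$.

### A.1. Proof of Proposition 1

Under both null models the membership sequence is exchangeable, and so is uniform given its counts. The counts have distribution $Q_N$ in the original model. In the shuffled model their distribution is the convolution of $Q_{N_0}$ and $Q_{N_1}$. The ratio of the probabilities of a sequence is therefore $\rho(n)$.

The distribution of $x$ given the memberships is the same in both models, so $\bar g/g_0=E\{\rho(n)\mid x\}$. Since $g_0$ is symmetric, $\bar g/g_0$ is the permutation average of $B$. For kernels with disjoint supports, $x$ determines $n$ and every $n$ can occur. ∎

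### A.2. Proof of Lemma 1

Let $L_m=P_0+(1-P_0)\bar B_m(\theta)$ and

$$\mu^\circ(d\theta)\propto\mu(d\theta)\prod_m\bar g(X_m\mid\theta).$$

The measure $\mu^\circ$ depends only on the unordered samples. It can be normalized because $0\le\bar B_m\le N!$ and the marginal likelihood is positive and finite. The posterior of $(\theta,P_0)$ is proportional to $\prod_jL_j\,\mu^\circ(d\theta)\,\nu(P_0)\,dP_0$.

The unordered values of $X_m$ have the same distribution under $H_{0m}$ and $H_{1m}$. The posterior given $X_{(m)}$ is therefore the probability measure $\Lambda_m$ obtained by omitting the factor $L_m$. Writing $\Lambda_m(\cdot)$ for its expectation, we have

$$\operatorname{pr}(H_{0m}\mid X_{(m)})=\Lambda_m(P_0),\qquad \operatorname{pr}(H_{0m}\mid X)=\frac{\Lambda_m(P_0)}{\Lambda_m(L_m)},\qquad D_m=\frac1{\Lambda_m(L_m)}.\tag{3}$$

The last two formulas use $\operatorname{pr}(z_m=1\mid X,\theta,P_0)=P_0/L_m$. ∎

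### A.3. Proof of Theorem 1 and Corollary 1

Let $m$ be null. Given $X_{(m)}$, the measure $\Lambda_m$ is fixed and $X_m$ is a uniformly random ordering of its values. The permutation average of $\bar B_m(\theta)$ is one for $\Lambda_m$-almost every $\theta$. By (3) and Tonelli's theorem,

$$E_*(1/D_m)=1\quad(m\in\mathcal N).\tag{4}$$

Next let $Z=\sum_mz_m$. Given $X$, $\theta$ and $z_1,\dots,z_M$, the posterior density of $P_0$ is proportional to $\nu(P_0)P_0^Z(1-P_0)^{M-Z}$. For $Z\ge1$, the mean of $1/P_0$ under the $\mathrm{Be}(Z+1,M-Z+1)$ distribution is $(M+1)/Z$. Reweighting by the nondecreasing function $\nu$ cannot increase the mean of a decreasing function. Hence, for every data set,

$$\sum_{m=1}^MD_m=E(Z/P_0\mid X)\le M+1.\tag{5}$$

Since $(1-D)^2/D=D+1/D-2$, equations (4) and (5) give

$$E_*\sum_{m\in\mathcal N}\frac{(1-D_m)^2}{D_m}=E_*\sum_{m\in\mathcal N}(D_m-1)\le1+E_*\sum_{m\notin\mathcal N}(1-D_m).$$

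As $1-D_m\le\operatorname{pr}(H_{1m}\mid X)$, this proves (2). The function $(1-D)^2/D$ is nonnegative and decreases on $(0,1]$, so the sum on the left is at least $V(t)(1-t)^2/t$.

Corollary 1(a) follows from Markov's inequality. For (b), $P_0\ge c$ implies $D_m\le\operatorname{pr}(H_{0m}\mid X)/c$. ∎

### A.4. Proof of Theorem 2

Take two erasure kernels with $\epsilon=1/2$, and let $\alpha=(s,s)$ and $N_0=N_1$. Fix $j\ge1$. Each null variable is an independent random ordering of a list that reveals $j$ memberships of each kind. Each non-null variable reveals membership 1 for all of group 0 and membership 2 for all of group 1.

As $s\to0$, the factor $(s)_{n_1}(s)_{n_2}/(2s)_{n_1+n_2}$ tends to $0$ if both counts are positive and to $1/2$ if exactly one is. Let $A$ be the event that one group contains all the revealed 1s and the other all the revealed 2s. Then $\bar B$ tends to the indicator of $A$ divided by the probability of $A$ under a random ordering.

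Now let $N\to\infty$ with $M$ fixed. The non-null Bayes factors tend to infinity. The null ones converge in distribution to independent variables that equal $L=2^{2j-1}$ with probability $1/L$ and are zero otherwise. For null $m$, (3) shows that $D_m$ is continuous in the Bayes factors at these limits. By the portmanteau theorem, it suffices to bound from below the expected number of null variables with $D_m<t$ in the limiting experiment.

Let $J$ of the $M_0=M-M_1$ null variables have the value $L$. For each of them, $1/D_m=1+(L-1)\Lambda_m(p)$, and $\Lambda_m$ has density proportional to

$$p^{M_1}(1-p)^{M_0-J}\{1+(L-1)p\}^{J-1}.$$

Choose $u>1/t-1$ and $L>u+1$, and put

$$p^*=\frac u{L-1},\qquad \kappa=\Big(\frac u{1-p^*}-\frac u{1+u}\Big)^{-1}.$$

Let $M_1\to\infty$ with $M_0/M_1\to\kappa L$, so that $J/M_1\to\kappa$ in probability. The logarithm of the displayed product, divided by $M_1$, is concave and converges to

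$$\log p+\kappa(L-1)\log(1-p)+\kappa\log\{1+(L-1)p\}.$$

This limit is strictly concave, and its derivative vanishes at $p^*$. Thus $\Lambda_m(p)\to p^*$ and $1/D_m\to1+u>1/t$ in probability. All $J$ variables are reported with probability tending to one, so their expected number of reports is at least $\{\kappa-o(1)\}M_1$.

Finally $\kappa\to(1+u)/u^2$ as $L\to\infty$, and this tends to $t/(1-t)^2$ as $u\downarrow1/t-1$. ∎

### A.5. Proof of Proposition 2

Put $L=(M+1)/(tR)>1$ and let $m$ be one of the $R$ variables. By (3), $1/D_m\ge\Lambda_m(y)$, where $y=1+(L-1)p$.

For $b\ge b'\ge0$, the ratio $(1-p+pb)/(1-p+pb')$ is nondecreasing in $p$. Hence $\Lambda_m(y)$ can only fall if we lower the other $R-1$ Bayes factors to $L$ and the remaining $M-R$ to zero. The density of $y$ is then proportional to $y^{R-1}(L-y)^{M-R}$ on $[1,L]$. This is the distribution of $L$ times a $\mathrm{Be}(R,M-R+1)$ variable, conditioned to be at least one. Its mean is at least $LR/(M+1)=1/t$. ∎

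### A.6. Proof of Theorem 3

The Bayes factor $B$ is a weighted average of the Bayes factors of finitely many membership tables. It therefore lies between positive constants $b_-$ and $b_+$ that depend only on $\alpha$, $N_0$ and $N_1$.

The posterior density of $p$ is proportional to $\prod_m\{1+p(B_m-1)\}$. Let $r_m$ be the mean of $p$ when factor $m$ is omitted. As in (3),

$$D_m=\{1+r_m(B_m-1)\}^{-1},\qquad\operatorname{pr}(H_{0m}\mid X)=(1-r_m)D_m.\tag{6}$$

In each construction below the $X_m$ are independent and identically distributed. Put

$$\psi(p)=E_*\frac{B-1}{1+p(B-1)}.$$

Suppose that $\psi(p_1)>0$ for some $p_1\in(0,1)$. By the strong law and concavity, the log posterior density eventually has slope at least $M\psi(p_1)/2$ on $[0,p_1]$. Since $B$ is bounded, this also holds with any one factor omitted. Consequently

$$\liminf E(p\mid X)\ge p_1,\qquad\liminf\,\min_{m\le M}r_m\ge p_1.\tag{7}$$

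*Part (a).* Let $e(\Pi)$ be the mean of $B$ for a random sample from $f_\Pi$. This is a polynomial, and its Dirichlet average is $\int g_1=1$. If $e(\Pi)>1$ for some $\Pi$, then $\psi(0)>0$ and (7) applies for small $p_1$.

Otherwise $e$ is identically one on the simplex. The symmetric multilinear form

$$T(\Pi_1,\dots,\Pi_N)=\int\frac{\bar g(x)}{g_0(x)}\prod_if_{\Pi_i}(x_i)\,dx$$

satisfies $T(\Pi,\dots,\Pi)=e(\Pi)$ there. By homogeneity and polarization, $T=1$ whenever all its arguments are probability vectors. Averaging over the weights under the alternative, and using symmetry, gives $\int\bar g^2/g_0=1$. This forces $\bar g=g_0$ almost everywhere.

Choose a set $A$ to which the kernels do not all give the same probability. Under $g_0$, the indicators of $x_1\in A$ and $x_2\in A$ have covariance $\operatorname{var}(\int_Af_\Pi)>0$. Under $\bar g$, this covariance is multiplied by the probability that two distinct random subjects belong to the same group. That probability is less than one, a contradiction.

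*Part (b).* Use erasure kernels. Then $B=1$ unless both groups reveal a membership. Exactly one is revealed in each group with probability $N_0N_1\epsilon^2+O(\epsilon^3)$, and three or more are revealed with probability $O(\epsilon^3)$. Thus

$$\psi(p)=\epsilon^2\{N_0N_1\chi(p)+O(\epsilon)\},\qquad\chi(p)=E\frac{B'-1}{1+p(B'-1)},$$

where $B'$ is the Bayes factor for one revealed membership in each group.

These two memberships are independent draws from $\alpha/a$, which is exactly their distribution under the alternative. Hence $E(1/B')=1$ and $\chi(1)=0$. As $B'$ is not identically one, $\chi$ is strictly decreasing, and so $\chi>0$ on $[0,1)$.

Choose $p_1\in(1/2,1)$ with $(1-p_1)/(p_1b_-)<\eta$, and then $\epsilon$ so small that $\psi(p_1)>0$. The first claim follows from (6) and (7). With positive probability, a variable reveals membership 1 for all of group 0 and membership 2 for all of group 1. Such variables have $B_m=B^\star$, and eventually $D_m\le2/B^\star$. This proves the second claim.

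*Part (c).* Use erasure kernels again, and let $\kappa>0$ be a constant chosen below. With probability $\kappa\epsilon^2$, a variable is a random sample from $h_k$, with $k$ uniform on $\{1,\dots,K\}$. Otherwise it is a random sample from $K^{-1}\sum_kf_k$.

We first locate the estimate $\hat\alpha$. Let $G(\alpha)\le0$ be the expected logarithm of the probability that the original null model gives to the revealed memberships, given their positions. Up to a constant not involving $\alpha$, it equals

$$\tilde G(\alpha)=-\sum_{i=1}^Nw_i\Delta_i(\alpha)+\frac{\kappa\epsilon^2}K\sum_k\log\frac{(\alpha_k)_N}{(a)_N},\qquad w_i=(1-\kappa\epsilon^2)\binom Ni\epsilon^i(1-\epsilon)^{N-i}.$$

Here $\Delta_i\ge0$ is the Kullback–Leibler divergence of $i$ independent uniform memberships relative to their distribution under the model.

For fixed $a$, each $-\Delta_i$ and the last sum are concave and symmetric in $\alpha$. Each is therefore largest at $\alpha=s\mathbf 1$, where $s=a/K$. Define

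$$\ell(s)=-\binom N2\Delta_2(s\mathbf 1)+\kappa\log\frac{(s)_N}{(Ks)_N}.$$

Both terms are nonpositive. Up to a constant, $-\Delta_2(s\mathbf 1)$ equals $K^{-1}\log(s+1)+(1-K^{-1})\log s-\log(Ks+1)$. Differentiation then shows that $\ell'(s)$ has the sign of

$$\frac1K\binom N2-\kappa\sum_{i=1}^{N-1}\frac{i\,s(s+1)(Ks+1)}{(s+i)(Ks+i)}.$$

Every summand increases strictly in $s$. Choose $\kappa$ so that this expression vanishes at $s=1$. Then $\ell$ increases up to $1$ and decreases thereafter, and $\kappa=O(N^2/\log N)$.

Dropping the terms with $i\ge3$ gives

$$\epsilon^{-2}\tilde G(\alpha)\le-\epsilon^{-2}w_1\Delta_1(\alpha)+\{1-O(\epsilon)\}\,\ell(a/K),$$

uniformly in $\alpha$. As $\epsilon\to0$, we have $\epsilon^{-2}\tilde G(\mathbf 1)\to\ell(1)$ and $\epsilon^{-2}w_1\to\infty$. Also $\Delta_1$ is bounded away from zero unless $\alpha/a$ is nearly uniform. For any compact neighbourhood $U$ of $\mathbf 1$, it follows that $\sup_{\alpha\notin U}G(\alpha)<G(\mathbf 1)$ when $\epsilon$ is small.

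The sample version of $G$ combines the same finitely many nonpositive logarithms, with empirical frequencies as weights. For each $\delta>0$ it is eventually at most $(1-\delta)G(\alpha)$ for all $\alpha$, and it converges to $G(\mathbf 1)$ at $\mathbf 1$. Hence $\hat\alpha\in U$ eventually.

Let $\psi_\alpha$ and $\chi_\alpha$ denote $\psi$ and $\chi$ when the Bayes factors use $\alpha$, the two memberships in $\chi_\alpha$ being independent and uniform. Choose $p_1<1$ greater than $\max(1/2,1-\eta)$. By part (b) and continuity, $U$ can be chosen independently of $N$ so that $\chi_\alpha(p_1)\ge c>0$ on $U$. The ratio defining $\psi(p_1)$ is at least $-1/(1-p_1)$, so

$$\epsilon^{-2}\psi_\alpha(p_1)\ge cN^2/4-\kappa/(1-p_1)-O(\epsilon)\quad(\alpha\in U).$$

Take $N$ so large that $cN^2/4>\kappa/(1-p_1)$ and $B^\star\ge2/t$ on $U$, and then take $\epsilon$ small. There are finitely many tables, so the strong law behind (7) is uniform over $U$. Thus (7) holds with $\hat\alpha$, and both conclusions follow as in part (b). ∎

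### A.7. Proof of Theorem 4

Constants may depend on $K$, $\alpha$ and $\lambda$. We have $\gamma_c(i)\asymp(i+1)^{c-1}$ for $i\ge0$. Put $i_k=\min(j_k,n_k-j_k)$. Since $\max(j_k,n_k-j_k)+1\asymp n_k+1$, definition (1) gives

$$\rho(n)\asymp N^{1-a}S(n),\qquad S(n)=\sum_j\prod_k(i_k+1)^{\alpha_k-1},$$

uniformly in $n$. The three rates follow once we show that

$$\max_nS(n)\asymp\sum_{r=0}^N(r+1)^{a-2}.\tag{8}$$

We use the Vandermonde identity: for each $k$, the sum of $\prod_{l\ne k}\gamma_{\alpha_l}(i_l)$ over nonnegative integers with $\sum_{l\ne k}i_l=r$ is $\gamma_{a-\alpha_k}(r)$.

*Upper bound.* For any $k$, the values $i_l$ with $l\ne k$ determine $j$ up to $2^{K-1}$ choices, because $\sum_lj_l=N_0$.

If some $\alpha_k\ge1$, bound its factor by $(N+1)^{\alpha_k-1}$ and sum over the other $i_l\le N$. This gives $S(n)\lesssim N^{a-1}$, which suffices because $a>1$ in this case.

Otherwise, divide the sum according to an index $k$ at which $i_k$ is largest, and put $r=\sum_{l\ne k}i_l$. Then $r\le(K-1)i_k$, so $(i_k+1)^{\alpha_k-1}\lesssim(r+1)^{\alpha_k-1}$. This part of $S(n)$ is at most a constant times

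$$\sum_{r=0}^N(r+1)^{\alpha_k-1}\gamma_{a-\alpha_k}(r)\asymp\sum_{r=0}^N(r+1)^{a-2}.$$

*Lower bound.* Take $n_1=N_0$ and divide $N_1$ as evenly as possible among the other counts. For a small constant $c>0$ and $r\le cN$, let $j_1=N_0-r$ and let $j_2,\dots,j_K$ be any nonnegative integers with sum $r$. For large $N$ these vectors are admissible, with $i_1=r$ and $i_l=j_l$ for $l\ge2$. Together they contribute at least a constant times $\sum_{r\le cN}(r+1)^{a-2}$. This proves (8).

If every $\alpha_k\ge1$, then every $\gamma_{\alpha_k}$ is nondecreasing, and

$$\frac{Q_{N_1}(n-j)}{Q_N(n)}\le\frac{\gamma_a(N)}{\gamma_a(N_1)}=\prod_{i=N_1+1}^N\Big(1+\frac{a-1}i\Big)\le\Big(\frac N{N_1}\Big)^{a-1}.$$

Summing against $Q_{N_0}(j)$ bounds $\rho(n)$. The same argument applies with the groups exchanged. ∎

### A.8. Proof of Proposition 3

The support $\mathcal S$ is closed and not convex. It therefore contains distributions $F$ and $G$ such that the open segment between them misses $\mathcal S$. Let $2\delta>0$ be the Lévy distance from $H=\lambda F+(1-\lambda)G$ to $\mathcal S$. Let $A$ be the event that the pooled empirical distribution lies within Lévy distance $\delta$ of $H$.

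Under $g_0$, the data are a random sample from a member of $\mathcal S$. On $A$, the empirical distribution function differs from that of this member by at least $\delta$ in the supremum norm. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), this has probability at most $2\exp(-2N\delta^2)$.

Under $g_1$, there is a fixed positive probability that the two group distributions lie within Lévy distance $\delta/2$ of $F$ and $G$. Their mixture with weights $\lambda$ and $1-\lambda$ then lies within $\delta/2$ of $H$. By the Glivenko–Cantelli theorem, the probability of $A$ is bounded away from zero for large $N$.

The event $A$ is invariant under permutations, so it has the same probability under $\bar g$ as under $g_1$. The result follows from $\sup\bar g/g_0\ge\int_A\bar g\big/\int_Ag_0$. ∎
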